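# One Actuator Suffices: Task Space Tracking of Planar Cosserat Rods with Unequal Shear and Axial Stiffness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A soft manipulator is under-actuated in two ways: it has finitely many actuators, and their moments enter only its rotational dynamics. We show that neither restriction need prevent position tracking for the planar Cosserat rod with linear constitutive laws, when inputs and strains are not bounded. The input is one scalar function of time. It multiplies a fixed moment profile whose Fourier coefficients are nonzero and decay exponentially. Suppose the shear and axial stiffnesses differ. Then, from any state with bounded strains and velocities, the whole centerline can be made to converge uniformly, at any prescribed rate, to any continuous reference attached to the base. If the stiffnesses are equal, this fails. In that case a smooth reference with matching initial data can be approximated on a finite horizon exactly when it satisfies a pointwise inequality. The proof has two loops. The outer loop constructs a rotational motion by convex integration, and the inner loop reproduces its effect with pulses of the single input.

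## I. Introduction

Cosserat rods describe slender soft robots by two coupled nonlinear wave equations, one for the centerline and one for the orientation of the cross-sections [2]. A basic control question is which motions of the centerline the actuators can produce. The question is difficult because the inputs are few and do not appear in the equation of the centerline [3].

Most existing designs reduce the model to finitely many coordinates, or regulate only the actuated coordinates [3], [4]. Results for the partial differential equations (PDEs) themselves use richer actuation. Distributed forces and moments are assumed in [5], [6]. The controllability results of [7] use a distributed force, or an internal force together with a boundary force. Local stabilization by boundary forces and moments is proved in [8].

The closest work is that of Zheng, Han and Lin [1], who posed the tracking problem for a planar rod driven by moments alone. They observed that the rotation is a virtual input of the translational equation. They obtained exponential convergence whenever a certain matching equation for the rotation can be solved. The solvability of that equation is not proved there. Their moment is also an arbitrary function of space and time, and its allocation to finitely many actuators is left open.

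In this work, we solve the tracking problem of [1] with **one scalar input** acting through a fixed profile (Assumption 1). Every continuous reference attached to the base can be tracked in the uniform norm if and only if the shear and axial stiffnesses differ, as they do for ordinary materials. The reference need not satisfy any equation of motion. To our knowledge, no earlier result gives tracking of a whole Cosserat centerline with a fixed finite number of inputs. Our theorems are existence results, and they give no bound on the input or the strains.

The proof borrows several ideas.

- The virtual input is from [1].
- The inner loop uses fast conjugations in the manner of Agrachev and Sarychev [9], as developed for wave equations in [10], with a Kalman-type density condition as in [11]. Tracking in a relaxation norm by finitely many forces was obtained for fluids in [12].
- The outer loop uses convex integration [13], [14] and one-dimensional homogenization [15]. Space-time laminates for wave equations were studied in [16], [17].
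- Well-posedness follows Tartar's method [18], and weak continuity rests on an identity of div-curl type [19].

Section II states the model and establishes its basic properties. Section III contains the design and the main theorems. Section IV illustrates their scope, and Section V concludes.

## II. Modeling and Problem Statement

For $a,a'\in\mathbb R^2$, write $a^\perp=(-a_2,a_1)$ and $a\times a'=a^\perp\cdot a'$. Let $e=(0,1)$, and let $R=R(\theta)$ be the rotation through the angle $\theta$. The rod has centerline $p(s,t)\in\mathbb R^2$ and cross-section angle $\theta(s,t)\in\mathbb R$, where $s\in[0,\ell]$. Normalized by the mass per unit length, the planar model of [1] is

$$p_{tt}=N_s+g,\qquad N=RK(R^Tp_s-e),\tag{1}$$

$$J\theta_{tt}=B\theta_{ss}+p_s\times N-(m_c)_s,\tag{2}$$

$$p(0,t)=0,\quad \theta(0,t)=0,\quad N(\ell,t)=0,\quad B\theta_s(\ell,t)=m_c(\ell,t).\tag{3}$$

Here $J,B>0$, the gravity $g\in\mathbb R^2$ is constant, and $K=\operatorname{diag}(k_1,k_2)$ contains the shear stiffness $k_1>0$ and the axial stiffness $k_2>0$. We set

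$$\delta=1/k_1-1/k_2 .$$

In the actuator model of [1], a pair of opposite chambers with opposite pressures produces

$$m_c(s,t)=u(t)\,\phi(s),\tag{4}$$

where $\phi$ is proportional to their offset from the centerline.

**Assumption 1.** The profile is $\phi(s)=\sum_{j\ge0}a_j\cos\mu_js$, where $\mu_j=(j+\frac12)\pi/\ell$ and $0<|a_j|\le C\sigma^j$ for some $C>0$ and $\sigma\in(0,1)$.

For example, $a_j=2^{-j}$ gives the tapered profile

$$\phi(s)=\frac{2\cos(\pi s/2\ell)}{5-4\cos(\pi s/\ell)} .$$

By Fejér's theorem, every continuous profile vanishing at the tip is a uniform limit of profiles satisfying Assumption 1.

A *reference* is a continuous function $p^*(s,t)\in\mathbb R^2$ with $p^*(0,t)=0$.

**Problem 1.** Given an initial state and a reference, find a scalar input $u$ for (1)–(4) such that $\|p(\cdot,t)-p^*(\cdot,t)\|_{L^\infty}\to0$ as $t\to\infty$.

**Solutions.** We call $f=-(m_c)_s$ the torque. Since $\phi(\ell)=0$, the last condition in (3) is $\theta_s(\ell,t)=0$. We keep this condition when we use (2) with other torques.

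Let $H=\{\varphi\in H^1(0,\ell):\varphi(0)=0\}$, with scalar or vector values, and let $Q=[0,\ell]\times[0,T]$. The state is

$$x=(p,p_t,\theta,\theta_t)\in\mathcal E=H\times L^2\times H\times L^2,$$

with initial value $x_0=(p_0,V_0,\theta_0,\omega_0)$. A state is *regular* if $p_s,p_t,\theta_s,\theta_t$ are bounded. The straight rod at rest, considered in [1], is regular.

A *solution* is a pair $(p,\theta)\in L^\infty(0,T;H)\cap W^{1,\infty}(0,T;L^2)$ that starts at $(p_0,\theta_0)$ and satisfies (1)–(3) weakly. For (1), this means

$$\iint_Q(p_t\cdot\varphi_t-N\cdot\varphi_s+g\cdot\varphi)+\int_0^\ell V_0\cdot\varphi(\cdot,0)=0\tag{5}$$

for smooth $\varphi$ vanishing at $s=0$ and at $t=T$. Equation (2) is understood in the same way. By density, (5) extends to such $\varphi$ in $H^1(Q)$. Bounded sets of the solution class are bounded in $C^{1/2}(Q)$, and hence precompact in $C(Q)$.

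Introduce the local variables

$$v=R^Tp_t,\quad n=R^TN,\quad q=R^Tp_s=e+K^{-1}n,\quad \kappa=\theta_s,\quad \omega=\theta_t .$$

We test (1) and the identity $p_{st}=p_{ts}$ with $R\varphi\in H^1(Q)$. This shows that every solution satisfies weakly

$$\begin{aligned}
v_t-n_s&=(\kappa n-\omega v)^\perp+R^Tg, & K^{-1}n_t-v_s&=(\kappa v-\omega q)^\perp,\\
J\omega_t-B\kappa_s&=q\times n+f, & \kappa_t-\omega_s&=0,
\end{aligned}\tag{6}$$

with $v=\omega=0$ at $s=0$ and $n=\kappa=0$ at $s=\ell$. Conversely, a bounded solution of (6), with $\theta=\theta_0+\int_0^t\omega$, gives a Lipschitz solution through $p=p_0+\int_0^tRv$.

We will measure energy relative to a smooth solution $\bar\theta$ of $J\bar\theta_{tt}=B\bar\theta_{ss}+\bar f$ with $\bar\theta(0,t)=\bar\theta_s(\ell,t)=0$. Put $\vartheta=\theta-\bar\theta$ and

$$E=\frac12\int_0^\ell\big(|p_t|^2+n\cdot K^{-1}n+J\vartheta_t^2+B\vartheta_s^2\big)\,ds .$$

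For Lipschitz solutions, (6) gives

$$\dot E=\int_0^\ell\big(g\cdot p_t+(f-\bar f)\vartheta_t-\bar\theta_t\,q\times n\big)\,ds .\tag{7}$$

The curvature $\bar\theta_s$ does not appear in (7). This will be essential in the inner loop.

**Lemma 1 (well-posedness).** *For a regular initial state and a bounded torque, there is exactly one solution on $Q$, and it is Lipschitz. The same holds for (1) alone when a smooth $\theta$ is prescribed.*

*Proof.* Extend $v,\omega$ oddly across $s=0$ and evenly across $s=\ell$. Extend $n,\kappa$ with the opposite parities. All extensions have period $4\ell$, and norms are taken over one period. The six functions $v_i\mp n_i/\sqrt{k_i}$ and $\omega\mp\sqrt{B/J}\,\kappa$, denoted by $r_\alpha$, satisfy

$$(\partial_t+c_\alpha\partial_s)r_\alpha=F_\alpha,\tag{8}$$

with speeds $c_\alpha=\pm\sqrt{k_i}$ and $\pm\sqrt{B/J}$. Each $F_\alpha$ is a combination, with bounded coefficients, of products $r_\beta r_\gamma$, linear terms, and reflected copies of $f$ and $R^Tg$.

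*Only products with $c_\beta\ne c_\gamma$ occur.* Indeed, a translational wave of speed $c$ has $n_i=-cv_i$ with $c^2=k_i$, and a bending wave of speed $c'$ has $\omega=-c'\kappa$. For such a pair,

$$\kappa n_i-\omega v_i=(c'-c)\kappa v_i,\qquad \kappa v_i-\omega n_i/k_i=(1-c'/c)\kappa v_i .$$

Both expressions vanish if $c=c'$. Moreover $q\times n=-n_1+\delta n_1n_2$, and $\delta=0$ if $k_1=k_2$.

Suppose $r$ is bounded in $L^2$ uniformly in time. Consider a time slab of length $\tau\le1$, translated to $[0,\tau]$. On it $\|F_\alpha\|_{L^1}\le C\tau$, and $|r_\alpha(s,t)|\le\bar r_\alpha(s-c_\alpha t)$, where

$$\bar r_\alpha(\xi)=|r_\alpha(\xi,0)|+\int_0^\tau|F_\alpha(\xi+c_\alpha t,t)|\,dt .$$

The integral of $\bar r_\alpha$ over an interval of length $O(\tau)$ is $O(\sqrt\tau)$. Therefore, for $c_\beta\ne c_\alpha$ and almost every $\xi$,

$$\int_0^\tau|r_\alpha(\xi+c_\beta t,t)|\,dt\le C\sqrt\tau .\tag{9}$$

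The constant depends on the solution only through its $L^2$ bound.

For uniqueness, take two solutions that agree at the start of the slab. Denote differences by a tilde, and let $\Delta=\sum_\alpha\|\tilde F_\alpha\|_{L^1}$. Each $|\tilde r_\beta|$ is dominated by a function of $s-c_\beta t$ whose $L^1$ norm is at most $\Delta$. Integrating first along lines of speed $c_\beta$ and using (9), we get $\|\tilde r_\beta r_\gamma\|_{L^1}\le C\sqrt\tau\,\Delta$ whenever $c_\beta\ne c_\gamma$. Here $r_\gamma$ may belong to either solution. The other terms contribute at most $C\tau\Delta$, since $\tilde\theta=\int_0^t\tilde\omega$. Thus $\Delta\le C\sqrt\tau\,\Delta$, so $\Delta=0$ for small $\tau$. Repeating this on successive slabs proves uniqueness.

For existence, contraction in $L^\infty$ along characteristics gives a local solution, which continues while it stays bounded. Identity (7) with $\bar\theta=0$ bounds its $L^2$ norm. In each product in $F_\alpha$, at least one factor has a speed different from $c_\alpha$. Hence (9) gives, on every slab,

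$$\sup|r|\le\|r(\cdot,0)\|_{L^\infty}+C\sqrt\tau\,(1+\sup|r|).$$

Choosing $C\sqrt\tau\le1/2$ excludes blow-up. When $\theta$ is prescribed, the first line of (6) is a linear system with bounded coefficients, and the same conclusions follow directly. ∎

**Lemma 2 (weak continuity).** *Let $x_m(\cdot)$ be solutions that are bounded in $L^\infty(0,T;\mathcal E)$. Their torques $f_m$ may be bounded functions or finite sums of impulses in time. Suppose that $x_m(0)\rightharpoonup x_0$ with $x_0$ regular, and that $\iint f_m\varphi\to\iint f\varphi$ for all smooth $\varphi$, with $f$ bounded. Then $(p_m,\theta_m)$ converges uniformly to the solution with data $x_0$ and torque $f$. If all $f_m=f$, then also $x_m(t)\rightharpoonup x(t)$ for every $t$.*

*Proof.* Along a subsequence, $(p_m,\theta_m)\to(p,\theta)$ uniformly and the first derivatives converge weakly. Thus $N_m\rightharpoonup N$, and (5) holds in the limit. Testing (5) with $\varphi p^\perp$, for a scalar test function $\varphi$, gives

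$$\iint_Q\varphi\,p_s\times N=\iint_Qp\times(\varphi_tp_t-\varphi_sN+\varphi g)+\int_0^\ell\varphi(\cdot,0)\,p_0\times V_0 .$$

The same identity holds for $p_m$. Its right side converges, because each product has a uniformly convergent factor. Hence (2) also holds in the limit, and Lemma 1 identifies that limit. If $f_m=f$, the accelerations are bounded in $L^\infty(0,T;H')$, so the velocities converge weakly at every time. ∎

## III. Inner-Outer Loop Control Design

**Outer loop.** A *rotation plan* is a smooth function $\theta^*$ on $Q$ with $\theta^*(0,t)=\theta^*_s(\ell,t)=0$. It need not match the initial angle. Let $P(\theta^*)$ denote the solution of (1) with $\theta=\theta^*$ and initial data $(p_0,V_0)$. The outer loop seeks a plan for which $P(\theta^*)$ is close to $p^*$.

The internal force is determined by the motion of the centerline. For any motion $p$, define

$$N[p]=\int_s^\ell(g-p_{tt})\,ds',\qquad Z[p]=p_s-\frac{N[p]}{k_2},\qquad W[p]=Z[p]-\delta N[p].\tag{10}$$

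Let $b(y)=R(y)e$ and $D(y)=R(y)K^{-1}R(y)^T$. The constitutive law in (1) reads $p_s=D(\theta)N+b(\theta)$. Since $D=k_2^{-1}I+\delta(I-bb^T)$, it is equivalent to

$$Z=\Gamma(N,\theta),\qquad \Gamma(N,y)=\delta N+\big(1-\delta N\cdot b(y)\big)b(y).\tag{11}$$

These are two equations for one angle, so a general reference admits no solution. We will show that a rapidly winding angle relaxes (11) to the open condition $(Z,W)\in U$, where

$$U=\{(Z,W):\ |Z|<1\ \text{ or }\ Z\cdot W<|W|\}.$$

When $\delta\neq0$, a small ripple travelling at the axial wave speed changes $W$ while leaving $Z$ almost unchanged. We use such a ripple to bring the reference into $U$.

**Inner loop.** Let $A=-(B/J)\partial_s^2$ with the boundary conditions $\varphi(0)=\varphi'(\ell)=0$, and let $\psi=-\phi'/J$. Then (2) becomes

$$\theta_{tt}=-A\theta+u\psi+J^{-1}p_s\times N .$$

We use two idealized instantaneous operations. The *shift* $\mathsf S_\varphi$ adds $\varphi$ to $\theta$, and the *kick* $\mathsf I_\varphi$ adds $\varphi$ to $\theta_t$. Here $\varphi$ is a real multiple of some $A^i\psi$. We first approximate a plan using these operations, and then replace them by pulses of $u$. The replacements converge only weakly, which suffices by Lemma 2.

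The design gives the following results.

**Theorem 1.** *Consider (1)–(4) under Assumption 1, with $k_1\ne k_2$ and a regular initial state. Let $p^*$ be any reference on $[0,\ell]\times[0,\infty)$, let $\varepsilon:[0,\infty)\to(0,\infty)$ be continuous, and let $t_0>0$. Then there is a scalar input $u\in C^\infty[0,\infty)$ such that*

$$\|p(\cdot,t)-p^*(\cdot,t)\|_{L^\infty}<\varepsilon(t)\qquad\text{for all }t\ge t_0 .$$

*If $p^*(\cdot,0)=p_0$, one can take $t_0=0$.*

**Theorem 2.** *Consider (1)–(4) under Assumption 1, with $k_1=k_2=k$ and a regular initial state. Let $p^*$ be a smooth reference on $Q$ with $p^*(\cdot,0)=p_0$ and $p_t^*(\cdot,0)=V_0$. Then $p^*$ is a uniform limit of centerlines produced by smooth scalar inputs if and only if*

$$\Big|\,p^*_s-\frac1k\int_s^\ell(g-p^*_{tt})\,ds'\Big|\le1\quad\text{on }Q.\tag{12}$$

*Condition (12) remains necessary for arbitrary distributed moments. Moreover, Problem 1 has no solution for the reference $p^*=2se$.*

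We treat the two loops in turn and then combine them.

### (1) Inner loop

**Lemma 3.** *Let Assumption 1 hold and let $x_0$ be regular. For every rotation plan $\theta^*$ and every $\varepsilon>0$, some $u\in C_c^\infty(0,T)$ gives $|p-P(\theta^*)|<\varepsilon$ on $Q$.*

*Proof. Step 1: density.* The span $\mathcal V$ of the functions $A^i\psi$, $i\geq 0$, is dense in $H$, and hence in $L^2$. To see this, suppose that $\xi\in H$ satisfies $\int\xi'(A^i\psi)'=0$ for all $i$. Write $\xi'=\sum\xi_j\cos\mu_js$. Then $\sum_j\xi_ja_j\mu_j^{2i+2}=0$ for all $i$. The function

$$t\mapsto\sum_j\xi_ja_j\mu_j^2\cos\mu_jt$$

is real analytic by Assumption 1, and all its derivatives vanish at zero. It is therefore zero. Since every $a_j\ne0$, we get $\xi=0$.

*Step 2: an idealized control.* A *program* is a finite sequence of shifts, kicks and runs of the true system. During a run, the input is smooth and compactly supported in the interior of the run. The last item is a run with $u=0$ that starts before $T$ and continues indefinitely. All states along a program are regular by Lemma 1.

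The pair $(P(\theta^*),\theta^*)$ solves (1)–(2) with the torque

$$f=J\theta^*_{tt}-B\theta^*_{ss}-p_s\times N,$$

which is bounded by Lemma 1. Let $x^*$ be the initial state of this pair. By Step 1, finitely many shifts and kicks at time zero bring $x_0$ within $1/m$ of $x^*$ in $\mathcal E$.

Divide $[0,T]$ into $m$ equal intervals $I_l$. At the midpoint of $I_l$, apply kicks with sum $\varphi_l\in\mathcal V$, chosen so that

$$\Big\|J\varphi_l-\int_{I_l}f\,dt\Big\|_{L^2}\le m^{-2}.$$

Take $u=0$ between the kicks. The sum $\sum_l\|\varphi_l\|_{L^2}$ is bounded independently of $m$. Hence the energies are bounded, by (7) with $\bar\theta=0$. The impulsive torques converge to $f$ on smooth test functions. By Lemma 2, for large $m$ this program satisfies

$$|p-P(\theta^*)|<\varepsilon\quad\text{on }Q.\tag{13}$$

*Step 3: replacing one operation.* Fix a program satisfying (13) and one of its instantaneous operations. Let $x$ be the state to which that operation is applied. Replace the operation by the following maneuver of duration $h$, where $u_0\in C_c^\infty(0,1)$ has integral one and time is measured from the start of the maneuver.

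| Operation | Replacement | Linear response $\bar\theta(t)$ during the run |
|---|---|---|
| $\mathsf I_{a\psi}$ | run with $u=ah^{-1}u_0(t/h)$ | $\int_0^tu(t')A^{-1/2}\sin((t-t')\sqrt A)\psi\,dt'$ |
| $\mathsf S_\varphi$ | $\mathsf I_{\varphi/h}$, run with $u=0$, $\mathsf I_{-\varphi/h}$ | $h^{-1}A^{-1/2}\sin(t\sqrt A)\varphi$ |
| $\mathsf I_{A\varphi}$ | $\mathsf S_{-\varphi/h}$, run with $u=0$, $\mathsf S_{\varphi/h}$ | $-h^{-1}\cos(t\sqrt A)\varphi$ |

The functions $\psi$ and $\varphi$ lie in the domain of every power of $A$. In the three cases, $(\bar\theta,\bar\theta_t)(h)$ therefore equals

$$(0,a\psi),\qquad(\varphi,\varphi/h),\qquad(-\varphi/h,A\varphi),\tag{14}$$

respectively, up to $O(h)$ in $C^1[0,\ell]$. In each case $\int_0^h\|\bar\theta_t\|_{L^\infty}dt$ stays bounded as $h\to0$.

Let $\vartheta=\theta-\bar\theta$. During the run, $(p,p_t,\vartheta,\vartheta_t)$ starts from $x$. Its initial energy is bounded independently of $h$, because $|n|\le C(1+|p_s|)$ for every value of the angle. Identity (7) with $\bar f=f$ gives

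$$\dot E\le C(1+\|\bar\theta_t\|_{L^\infty})(1+E).$$

Thus $E$ is bounded on $[0,h]$, uniformly in $h$. It follows that $p$ and $\vartheta$ move by $O(\sqrt h)$ in the uniform norm. The equations

$$p_{tt}=N_s+g,\qquad J\vartheta_{tt}=B\vartheta_{ss}+q\times n$$

show that $p_t$ and $\vartheta_t$ move by $O(h)$ in $H'$. Consequently $(p,p_t,\vartheta,\vartheta_t)(h)\rightharpoonup x$ in $\mathcal E$. By (14), the state after the maneuver converges weakly to the state after the original operation.

The rest of the program is unchanged, except that it is delayed by $h$. Its shifts and kicks are translations of $\mathcal E$. Its runs are weakly continuous, by (7) and Lemma 2. Since the old centerline is uniformly continuous, the new centerline converges to it uniformly on $Q$. For small $h$, we thus obtain another program satisfying (13).

*Step 4: termination.* Give $\mathsf I_{aA^i\psi}$ rank $2i$ and $\mathsf S_{aA^i\psi}$ rank $2i+1$. Step 3 removes an operation of rank zero, or replaces an operation by two of the next lower rank. The sum of $3^{\text{rank}}$ over all operations therefore decreases. After finitely many replacements, only runs remain. Their inputs form the required $u$. ∎

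### (2) Outer loop

A *density* is a smooth positive function $\varrho(s,t,y)$ that is $2\pi$-periodic in $y$ and has mean one in $y$. Write $\langle F\rangle=\frac1{2\pi}\int_0^{2\pi}F(y)\varrho\,dy$. The *averaged rod* is the linear problem

$$p_{tt}=N_s+g,\qquad p_s=\langle D\rangle N+\langle b\rangle,\qquad p(0,t)=0,\quad N(\ell,t)=0.\tag{15}$$

We use the standard theory of linear wave equations with time-dependent coefficients [20, Ch. 3, §8]. It applies to any law $p_s=\hat DN+\hat b$ in which $\hat D,\hat b$ are smooth and $\hat D$ is symmetric positive definite. For data in $H\times L^2$, there is a unique finite-energy solution, and

$$\frac d{dt}\int_0^\ell\big(|p_t|^2+N\cdot\hat DN\big)=\int_0^\ell\big(2g\cdot p_t-N\cdot\hat D_tN-2N\cdot\hat b_t\big).\tag{16}$$

**Lemma 4.** *For every density, the solution of (15) with data $(p_0,V_0)$ is a uniform limit of motions $P(\theta_m^*)$, where the $\theta_m^*$ are rotation plans.*

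*Proof.* Let $\Theta(s,t,\cdot)$ be the inverse of $y\mapsto\int_0^y\varrho(s,t,y')\,dy'$. Then $\Theta(s,t,0)=0$, and $\Theta(s,t,z)-z$ is $2\pi$-periodic in $z$. Choose smooth cutoffs $\zeta_m(s)\in[0,1]$ that equal one on $[0,\ell-1/m]$ and vanish near $\ell$. The functions

$$\theta_m^*(s,t)=\zeta_m(s)\,\Theta(s,t,ms)$$

are rotation plans with uniformly bounded time derivatives. By periodic averaging, $D_m=D(\theta_m^*)$ and $b_m=b(\theta_m^*)$ converge weakly-$*$ to $\langle D\rangle$ and $\langle b\rangle$.

By (16), the motions $p_m=P(\theta^*_m)$ have bounded energy. Along a subsequence, $p_m\to p$ uniformly and $N_m\rightharpoonup N$. The functions

$$G_m=\int_0^tN_m\,dt'=\int_s^\ell(V_0+gt-\partial_tp_m)\,ds'$$

have both first derivatives bounded in $L^\infty(0,T;L^2)$, so they converge uniformly. Hence

$$D_mN_m=(D_mG_m)_t-(D_m)_tG_m\ \to\ \langle D\rangle N$$

in distributions. The limit solves (15) and is identified by uniqueness. ∎

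**Lemma 5.** *Let $N,Z$ be smooth on $Q$, with $(Z,Z-\delta N)\in U$ everywhere. Then some density satisfies $\langle\Gamma(N,\cdot)\rangle=Z$. In particular, a smooth $p$ with $p(0,t)=0$ and $(Z[p],W[p])\in U$ solves (15) for some density.*

*Proof.* Fix a point of $Q$, put $W=Z-\delta N$, and let $\mathcal C$ be the convex hull of the curve $\Gamma(N,\cdot)$. If $b(y)\perp N$, then $\delta N$ is the midpoint of $\Gamma(N,y)$ and $\Gamma(N,y+\pi)$. So $\delta N\in\mathcal C$, which gives $Z\in\mathcal C$ when $W=0$.

If $W\ne0$, choose $y$ with $b(y)=W/|W|$. Both alternatives in the definition of $U$ give $Z\cdot b<1$, that is, $|W|<1-\delta N\cdot b$. Thus $Z=\delta N+|W|b$ lies on the segment from $\delta N$ to $\Gamma(N,y)$, and again $Z\in\mathcal C$. The hypothesis is open in $Z$ for fixed $N$, so $Z$ is in fact interior to $\mathcal C$.

The averages of $\Gamma(N,\cdot)$ under smooth positive densities form a convex dense subset of $\mathcal C$. They therefore include all interior points. Choose a density $\varrho_0(y)$ whose average is $Z$ at the given point.

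At nearby points, let $\bar\Gamma$ and $\Sigma$ be the mean and covariance matrix of $\Gamma(N,\cdot)$ under $\varrho_0$. The matrix $\Sigma$ is invertible, since the curve does not lie in a line. Then

$$\varrho_0\,\big[1+(\Gamma-\bar\Gamma)\cdot\Sigma^{-1}(Z-\bar\Gamma)\big]$$

is positive near the given point, has mean one, and gives the average $Z$. These properties are preserved by convex combinations. A partition of unity on $Q$ completes the proof. ∎

**Lemma 6.** *Let $k_1\ne k_2$, and let $p^*$ be a reference on $Q$ with $p^*(\cdot,0)=p_0$. For every $\varepsilon>0$, there is a density for which the solution of (15) with data $(p_0,V_0)$ satisfies $|p-p^*|<\varepsilon$ on $Q$.*

*Proof. Step 1: a smooth start.* For $\varrho=1$ we have $\langle b\rangle=0$ and $\langle D\rangle=dI$, where $d=(1/k_1+1/k_2)/2$. Then (15) is a linear string, and its solutions satisfy

$$W=-Z.\tag{17}$$

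Its solution $z$ with data $(p_0,V_0)$ is $dg(\ell s-s^2/2)$ plus a series in $\sin\mu_js$. Truncating the series gives smooth solutions $z^m$ that converge to $z$ in $C([0,T];H)\cap C^1([0,T];L^2)$.

Fix $\tau<T/3$ such that $|z-p^*|<\varepsilon$ for $t\le3\tau$. For $i=0,1,2$, let $\chi_i(t)$ increase smoothly from zero to one, with $\chi_i'$ supported in $(i\tau,(i+1)\tau)$. Choose $m_0$ so large that, for every $m\ge m_0$, we have $|z^m-p^*|<\varepsilon$ for $t\le3\tau$ and $|\beta^m|<1/2$ on $Q$, where

$$w^m=z^m-z^{m_0},\qquad \beta^m=-d\int_s^\ell\big(2\chi_0'w^m_t+\chi_0''w^m\big)\,ds'.\tag{18}$$

Choose a smooth reference $\tilde p$ with $|\tilde p-p^*|<\varepsilon$, and set

$$p^1=(1-\chi_2)z^{m_0}+\chi_2\tilde p .$$

This motion is smooth and satisfies $|p^1-p^*|<\varepsilon$.

*Step 2: the ends of the rod.* Define the open subset

$$U_0=\{(Z,W):\ |Z|<1\ \text{ or }\ Z\cdot W<0\}\subset U .$$

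Let $\zeta(s)\in[0,1]$ be smooth, equal to one near both ends, and supported on a set of length $\nu$. Put

$$p^2=p^1-\chi_1\int_0^s\zeta\,Z[p^1]\,ds'.$$

Both $p^2-p^1$ and $N[p^2]-N[p^1]$ are $O(\nu)$ uniformly. Hence

$$Z[p^2]=(1-\chi_1\zeta)Z[p^1]+O(\nu),\qquad W[p^2]=W[p^1]-\chi_1\zeta Z[p^1]+O(\nu).$$

For $t\le2\tau$, identity (17) holds for $p^1$. The leading terms then have the form $((1-a)Z[p^1],-(1+a)Z[p^1])$ with $a\in[0,1]$. Such pairs form a compact subset of $U_0$ that does not depend on $\zeta$. For $t\ge2\tau$, we have $Z[p^2]=O(\nu)$ near both ends.

Fix $\nu$ small. Then $|p^2-p^*|<\varepsilon$, and

$$\mathcal B=\{(s,t)\in Q:\ (Z[p^2],W[p^2])\notin U_0\}$$

is a compact subset of $(0,\ell)\times(2\tau,T]$.

*Step 3: the ripple.* In this step, write $Z=Z[p^2]$ and $W=W[p^2]$. Choose a smooth $\eta(s,t)\in[0,1]$ that equals one on $\mathcal B$ and vanishes near both ends and for $t\le2\tau$. Fix $M>\max_Q|Z\cdot W|$, and define

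$$\hat W(s,t,y)=W+\eta\,\big(M\cos2y\;Z-L\cos y\;Z^\perp\big).$$

We claim that, for large $L$, the pair $(Z,\hat W)$ belongs to $U$ for all $(s,t,y)$.

The product $Z\cdot\hat W=Z\cdot W+\eta M|Z|^2\cos2y$ does not depend on $L$. The claim is immediate outside the compact set

$$\Xi=\{(s,t,y)\in Q\times[0,2\pi]:\ |Z|\ge1,\ Z\cdot\hat W\ge0\}.$$

On $\Xi$ we have $\eta\cos y\ne0$. Otherwise $\eta\cos2y=-\eta$, so $Z\cdot W\ge\eta M|Z|^2\ge0$. This would place $(s,t)$ in $\mathcal B$, where $\eta=1$, and would give $Z\cdot W\ge M$, a contradiction.

By compactness, $|\eta\cos y|\ge c>0$ on $\Xi$. Projecting onto the direction of $Z^\perp$ gives $|\hat W|\ge cL-|W|$ there. For large $L$, this exceeds $Z\cdot\hat W$, and the claim follows.

Fix such an $L$. With the phase $y=\lambda(s-\sqrt{k_2}\,t)$, define

$$\Psi=\frac{\eta}{k_2\delta\lambda^2}\Big(\frac M4\cos2y\;Z-L\cos y\;Z^\perp\Big),\qquad p^3=p^2+\Psi_s .$$

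This is the only place where $\delta\ne0$ is needed. Since $\Psi$ vanishes near both ends, $p^3(0,t)=0$ and $N[p^3]=N[p^2]+\Psi_{tt}$. The choice of phase gives $\Psi_{ss}-\Psi_{tt}/k_2=O(1/\lambda)$. Therefore

$$p^3=p^2+O(1/\lambda),\qquad Z[p^3]=Z+O(1/\lambda),\qquad W[p^3]=\hat W+O(1/\lambda).$$

Fix $\lambda$ so large that $|p^3-p^*|<\varepsilon$ and $(Z[p^3],W[p^3])\in U$ on $Q$. By Lemma 5, $p^3$ solves (15) for some density $\varrho$.

For $t\le\tau$ we have $p^3=z^{m_0}$, for which the density $1$ also works. Interpolating between the two densities just before $t=\tau$, we may assume that $\varrho=1$ on the support of $1-\chi_0$.

*Step 4: the initial data.* For $m\ge m_0$, set

$$p^{(m)}=p^3+(1-\chi_0)w^m,\qquad \varrho^m=\varrho+2\beta^m\cdot b(y).$$

The function $\varrho^m$ is a density, since $|\beta^m|<1/2$ and $\beta^m$ is supported where $\varrho=1$. Because $D(y+\pi)=D(y)$ and $b(y+\pi)=-b(y)$, this change of density leaves $\langle D\rangle$ unchanged. It adds $\beta^m$ to $\langle b\rangle$.

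On the support of $1-\chi_0$, the identity $w^m_s=-d\int_s^\ell w^m_{tt}\,ds'$ and (18) give

$$p^{(m)}_s=d\,N[p^{(m)}]+\beta^m .$$

Elsewhere $p^{(m)}=p^3$. So $p^{(m)}$ solves (15) with density $\varrho^m$ and with the initial data of $z^m$.

The solution with the same density and data $(p_0,V_0)$ differs from $p^{(m)}$ by a solution of the homogeneous problem. The coefficient $\langle D\rangle$ of that problem is independent of $m$, and its data tend to zero in $H\times L^2$. By (16), the difference tends to zero uniformly.

Finally, $p^{(m)}$ converges uniformly. Its limit equals $(1-\chi_0)z+\chi_0z^{m_0}$ for $t\le\tau$ and equals $p^3$ afterwards. This limit is at distance less than $\varepsilon$ from $p^*$. Thus $\varrho^m$ has the required property for large $m$. ∎

### (3) Combining the loops

*Proof of Theorem 1.* Lemmas 6, 4 and 3 give the following finite-horizon statement. From any regular state, any reference on $Q$ that starts at the current centerline can be approximated uniformly, with an input in $C_c^\infty(0,T)$. The final state is regular by Lemma 1.

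Take $T=t_0$, or $T=1$ if $t_0=0$, and let $\varepsilon_i=\frac12\min_{[0,(i+2)T]}\varepsilon$. On $[iT,(i+1)T]$, apply the finite-horizon statement with tolerance $\varepsilon_i$ to the reference

$$p^*(s,t)+\Big(i+1-\frac tT\Big)\big(p(s,iT)-p^*(s,iT)\big).$$

The error from $p^*$ at time $(i+1)T$ is less than $\varepsilon_i$. For $i\ge1$, the error throughout the interval is less than $\varepsilon_{i-1}+\varepsilon_i\le\varepsilon(t)$. If $p^*(\cdot,0)=p_0$, the error on the first interval is less than $\varepsilon_0$. The inputs vanish near the junctions, so they join into a smooth function. ∎

*Proof of Theorem 2.* Here $\delta=0$, so (11) gives $|Z[p]|=1$ for every solution of (1), whatever the moment. Since

$$N[p]=g(\ell-s)-\partial_t^2\int_s^\ell p\,ds',$$

uniform convergence of $p$ implies convergence of $Z[p]$ in distributions. The bound $|Z|\le1$ passes to such limits. This proves the necessity of (12).

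If $p(\cdot,t)\to2se$ uniformly, we apply the same argument to the time translates $p(\cdot,m+\cdot)$. It gives $|2e-g(\ell-s)/k|\le1$, which is false near $s=\ell$.

Conversely, assume (12) and let $0<\nu<1$. Lemma 5 gives a density with $\langle b\rangle=\nu Z[p^*]$, and $\langle D\rangle=I/k$ for every density. By (16), the corresponding solution of (15) converges uniformly to $p^*$ as $\nu\to1$. Lemmas 4 and 3 complete the proof. ∎

**Remark 1.** The input in Theorem 1 is selected from the state at the sampling times $iT$ and is applied in open loop between them. No robustness to model errors is claimed. The construction uses large pulses, tightly wound configurations, and the linear constitutive law at large strains. Like the model itself, it ignores self-contact.

**Remark 2.** Some condition on the profile is necessary for Theorem 1. If $\phi$ is constant on an interval, the torque vanishes there. By finite speed of propagation in (8), the input then cannot affect the midpoint of that interval until a positive time has passed.

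## IV. An Example

Let $g=0$ and consider the stretched reference $p^*=\gamma se$ with $\gamma>1$. It is not an equilibrium under any moment, because every equilibrium has $N=0$ and hence $|p_s|=1$. Nevertheless, when $k_1\ne k_2$, Theorem 1 shows that one tapered actuator makes the centerline converge to it at any prescribed rate. This includes the stiffness $K=\operatorname{diag}(1,1.5)$ used in the simulations of [1].

The example also shows two limits that apply to every input.

*Shear cannot be avoided.* Equation (11) gives $|Z|^2=1+\delta^2n_1^2$, while $Z[p^*]=\gamma e$. Passing to the limit along time translates, any motion that converges uniformly to $p^*$ must satisfy

$$\limsup_{t\to\infty}\|n_1(\cdot,t)\|_{L^\infty}\ge\frac{\sqrt{\gamma^2-1}}{|\delta|}.$$

*The norm cannot be strengthened to $H^1$.* Equation (1) gives

$$N\cdot p_s\ge\min(k_1,k_2)|p_s|^2-k_2|p_s| .$$

Suppose that $p(\cdot,t)\to p^*$ in $H^1$. Then the time translates of $N$ are bounded in $L^2(Q)$ and converge weakly to $N[p^*]=0$. The inequality forces $\gamma\le k_2/\min(k_1,k_2)$. For larger $\gamma$, no input gives the $H^1$ convergence that [1] derives from its matching equation.

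## V. Conclusion

For the planar Cosserat rod with linear constitutive laws and unrestricted inputs, one actuator satisfying Assumption 1 can track every continuous reference attached to the base exactly when the shear and axial stiffnesses differ. When they are equal, inequality (12) describes the smooth references with matching initial data that can be approximated on a finite horizon.

Two questions remain open. The first is what can be tracked under bounds on the input and the strains. The second is whether finitely many actuators suffice in three dimensions. There the actuator torque depends on the curvature, so the inner loop given here does not apply.
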